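# The Price of Private Features in Regression with Public Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to factors $k^{o(1)}$ and logarithms, the worst-case cost of differential privacy in regression with public features $x$, private features $z\in\mathbb R^k$ and a private label. We consider predictors $\langle w(x),z\rangle$, where $w$ ranges over an arbitrary class of bounded maps. This covers linear models, dot-product models with deep public towers and, for $k=1$, all bounded regression under label privacy.

Our algorithm works for every such class. With $n$ examples it attains, up to logarithms, the non-private Rademacher bound for $\epsilon n/\sqrt k$ examples under approximate privacy, and for $\epsilon n/k$ examples under pure privacy. The dimension of the public features plays no role.

We prove that both exponents of $k$ are optimal at every accuracy, even for improper and computationally unbounded learners. The dependence on $k$ disappears if $z$ is made public, and also if $x$ is held fixed, so it comes from the interaction of the two kinds of features. In infinite dimension we obtain a class that is learnable at a nearly parametric rate, is linear in its private features, and cannot be learned privately.

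## 1 Introduction

Training examples often mix public and sensitive information. In a recommender system the description of an item is known to everyone, while the profile of a user and the rating they give are not. Differential privacy (DP) with semi-sensitive features protects only the sensitive part of each example (Krichene et al., 2023; Chua et al., 2024; Ghazi et al., 2024). Label DP is the case in which all features are public.

Jiang, Krichene and Mayoraz (2026) ask how regression algorithms should exploit public features. Their method, Cond-DP, whitens the public feature matrix before running noisy gradient descent, and it improves the standard upper bound for linear regression. That bound still grows with the total number of parameters, including those attached to public features. It also does not tell us how much more a different algorithm could gain. We therefore ask:

> *When public features are used as well as possible, how much data does privacy cost in regression?*

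We study predictors of the form $\langle w(x),z\rangle$. A *tower* $w$, of any architecture, maps the public features $x$ to a coefficient vector for the private features $z\in\mathbb R^k$.

There are two reasons to expect a cost that is independent of $k$. If $x$ is fixed, the problem is bounded linear regression, which has dimension-free private learners (Jain and Thakurta, 2014; Arora et al., 2022). If $z$ is public, the problem is one of label DP, where statistical complexity governs the cost (Beimel et al., 2013).

This expectation is false. Over classes whose Rademacher complexity on $m$ points is $\widetilde O(\sqrt{D/m})$, the worst-case minimax excess risk for the absolute loss is, up to logarithms and truncation at a constant,

$$
\sqrt{\frac{D\,k^{1/2+o(1)}}{\epsilon n}}\quad\text{under approximate DP},\qquad\qquad
\sqrt{\frac{D\,k^{1+o(1)}}{\epsilon n}}\quad\text{under pure DP}.
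$$

Our contributions are the following.

1. We give Anchor-DP (Algorithm 1), which applies to every class of towers and every convex Lipschitz loss. Up to logarithms, it multiplies the non-private sample size by $\sqrt k/\epsilon$, or by $k/\epsilon$ under pure DP (Theorems 4.1 and 4.2).
2. We prove that no learner can improve either exponent of $k$ (Theorem 4.4), which gives the rates above (Corollary 4.5).
3. We show that private learnability cannot be decided one public value at a time. A class can be learnable without privacy, and privately learnable for each fixed $x$, yet have no private learner (Corollary 4.6).

## 2 Related Work

**Label Differential Privacy.** Chaudhuri and Hsu (2011) initiated the study of sample complexity under label DP. Beimel et al. (2013) showed that the VC dimension governs it in classification. Ghazi et al. (2023) design label randomizers for regression. Learners with public unlabeled data (Bassily et al., 2018; Alon, Bassily and Moran, 2019; Block et al., 2024) also apply to label DP. They need complete feature vectors in the clear, which our setting does not provide.

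**Differential Privacy with Public Features.** Krichene et al. (2023) treat dot-product models by perturbing sufficient statistics, and Jiang et al. (2026) condition the public input layer.

The closest bounds are those of Ghazi et al. (2024). For convex losses that are $G$-Lipschitz on a Euclidean ball of radius $R$, and a finite sensitive domain $\mathcal Z$, they obtain excess empirical risk $\widetilde O(RG\log^{1/4}|\mathcal Z|/\sqrt{\epsilon n})$. Our upper bound has the same form, with $k$ in place of $\log|\mathcal Z|$. It replaces $RG$ by the statistical complexity of the class, and so needs no Euclidean parametrization. Their lower bound concerns constrained optimization and requires $\delta=o(1/|\mathcal Z|)$. Ours concerns arbitrary predictors and allows $\delta$ as large as $\epsilon/\sqrt k$.

**Dimension Dependence.** Lower bounds of order $\sqrt k$ are classical when the output must lie in a prescribed ball (Bun et al., 2014; Bassily et al., 2014). For linear prediction they disappear once that constraint is dropped (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022), so they do not imply our result. Statistically simple classes that are hard to learn privately are also known (Alon, Livni, Malliaris and Moran, 2019; Stemmer and Tsfadia, 2026). Those classes are hard with no public features at all. Ours becomes easy whenever the public feature is fixed.

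## 3 Preliminaries

**Problem Formulation.** An example is a triple $s=(x,z,y)$. The public feature $x$ lies in a set $\mathcal X$, the private feature $z$ lies in the Euclidean unit ball $B^k$, and $y\in[-1,1]$. We take $\mathcal X$ countable to avoid questions of measurability.

The loss $\ell(\hat y,y)$ is bounded, and is convex and 1-Lipschitz in $\hat y\in[-1,1]$. The absolute loss and one quarter of the squared loss are examples. A learner receives $n$ independent examples from an unknown distribution $P$ and may output any predictor.

**Models.** Let $\mathcal W$ be a set of maps $w:\mathcal X\to B^k$. We write $\ell_s(w)=\ell(\langle w(x),z\rangle,y)$ and $\mathcal L(w)=\mathbb E_{s\sim P}\,\ell_s(w)$. Excess risk is measured against $\inf_{w\in\mathcal W}\mathcal L(w)$. With independent uniform signs $\tau_i$, the Rademacher complexity is

$$
\mathfrak R_m(\mathcal W)=\sup_{x_i\in\mathcal X,\ z_i\in B^k}\ \mathbb E\sup_{w\in\mathcal W}\frac1m\sum_{i=1}^m\tau_i\langle w(x_i),z_i\rangle .
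$$

Without privacy, empirical risk minimization on $m$ examples has expected excess risk at most $2\mathfrak R_m(\mathcal W)$.

**Remark 3.1.** The dot-product model $\langle\Theta^{\rm pub}x,\Theta^{\rm priv}z\rangle$ has $w(x)=(\Theta^{\rm priv})^\top\Theta^{\rm pub}x$. Terms depending only on $x$ are included by appending a constant coordinate to $z$ and rescaling. Taking $k=1$ and $z=1$ gives label DP for an arbitrary bounded class.

**Definition 3.2 (DP with public features).** Two datasets are adjacent if they differ only in the pair $(z_i,y_i)$ of one example. A learner $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$.

**Notation.** Throughout, $0<\epsilon\le1$ and $0\le\delta<1$. The letter $C$ denotes absolute constants that may change from line to line.

We write $\overline{\mathcal W}$ for the convex hull of $\mathcal W$, closed under pointwise convergence. It is compact and has the same Rademacher complexity. Ties between minimizers are broken by fixed measurable rules.

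We use the Gaussian and exponential mechanisms (Dwork and Roth, 2014) and standard facts about Gaussian and Rademacher processes (Ledoux and Talagrand, 1991; Vershynin, 2018).

## 4 Anchor-DP: Releasing a Model on Public Anchors

The algorithm sets aside a block $S_0$ of $m$ examples and reads only their public features $x_1,\dots,x_m$, which we call *anchors*. Define

$$
Aw=m^{-1/2}\big(w(x_1),\dots,w(x_m)\big)\in\mathbb R^{mk}.
$$

Two towers that are close under $A$ have similar loss on $S_0$, whatever the unread private features are. By uniform convergence they also have similar risk. It therefore suffices to release $Aw$ approximately for one good tower $w$.

We do so in stages of increasing precision. Each stage clips the loss relative to the previous model, so that the sensitivity shrinks as the precision grows.

**Algorithm 1 (Anchor-DP).** *Input:* a class $\mathcal W$, a block size $m$, an accuracy $\alpha\in(0,1/2]$, and $\epsilon,\delta$.

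1. Set $\kappa=(\sqrt k+\sqrt{2\ln m})^2$, $J=\lceil2\log_2(1/\alpha)\rceil$ and $\lambda_j=2^j\alpha$. Set $b=\lceil2\sqrt{\kappa\ln(2/\delta)}/\epsilon\rceil$ if $\delta>0$, and $b=\lceil\kappa/\epsilon\rceil$ if $\delta=0$.
2. Split $m(1+Jb)$ examples into blocks of size $m$: the anchor block $S_0$, and $b$ blocks for each of $J$ stages. Fix any $w_0\in\overline{\mathcal W}$.
3. For $j=1,\dots,J$, let $\operatorname{clip}_j$ truncate to $[-1/\lambda_j,1/\lambda_j]$ and define
$$
F_S(w)=\frac1{|S|}\sum_{s\in S}\operatorname{clip}_j\big(\ell_s(w)-\ell_s(w_{j-1})\big)+\lambda_j\|A(w-w_{j-1})\|^2 .
$$
   - *If $\delta>0$.* For each block $S$ of stage $j$, find a finitely supported distribution $\mu$ on $\overline{\mathcal W}$ minimizing
$$
\Gamma_S(\mu)=\mathbb E_\mu F_S(w)+\lambda_j\|A(\mathbb E_\mu w-w_{j-1})\|^2 .
$$
Let $\bar w_j$ be the average of the $b$ means $\mathbb E_\mu w$. Draw $\zeta_j\sim\mathcal N(0,(\lambda_j^2m\kappa)^{-1}I_{mk})$. Let $w_j\in\overline{\mathcal W}$ minimize the distance from $Aw_j$ to $A\bar w_j+\zeta_j$.
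   - *If $\delta=0$.* Let $S$ be the union of the blocks of stage $j$. Let $\mathcal N_j$ be a maximal $\sqrt{\alpha/\lambda_j}$-separated subset of $\overline{\mathcal W}$ for the seminorm $\|A\cdot\|$. The score of $u\in\mathcal N_j$ is the minimum of $F_S(w)$ over $w\in\overline{\mathcal W}$ with $\|A(w-u)\|^2\le\alpha/\lambda_j$. Draw $w_j\in\mathcal N_j$ with probability proportional to $\exp(-\epsilon\lambda_jmb\cdot\text{score}/4)$.
4. Return $w_J$.

The algorithm builds on several known ideas: teacher aggregation (Papernot et al., 2017), stability from strong convexity (Chaudhuri et al., 2011), denoising by projection (Nikolov et al., 2013) and localization (Feldman et al., 2020).

### 4.1 Privacy and Utility Guarantees

We first state the privacy guarantee (proof in Appendix A) and then the utility guarantee (proof in Appendix B).

**Theorem 4.1 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-private.*

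**Theorem 4.2 (Utility).** *If $\mathfrak R_m(\mathcal W)\le\alpha$, then Algorithm 1 has expected excess risk $O(\alpha\log(1/\alpha))$ under every distribution. The number of examples it uses is*

$$
O\Big(\frac{m\log(1/\alpha)}{\epsilon}\sqrt{(k+\log m)\log(2/\delta)}\Big)\ \text{ if }\delta>0,
\qquad
O\Big(\frac{m\log(1/\alpha)}{\epsilon}(k+\log m)\Big)\ \text{ if }\delta=0 .
$$

**Remark 4.3 (Relation to conditioning).** Suppose $w(x)=\Theta x$ and the anchor matrix $X$ has full column rank. Then $\|Aw\|^2=\|\Theta\widehat C^{-1}\|_F^2/m$, where $\widehat C=(X^\top X)^{-1/2}$ is the conditioning matrix of Jiang et al. (2026). The seminorm $\|A\cdot\|$ thus extends their geometry to arbitrary towers.

### 4.2 A Matching Lower Bound

For $\eta\in(0,1/2)$, define

$$
\Lambda=k^{-\eta}\min\{\sqrt k/\epsilon,\ 1/\delta\}\ \text{ if }\delta>0,
\qquad
\Lambda=k^{1-\eta}/\epsilon\ \text{ if }\delta=0 .
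$$

**Theorem 4.4 (Lower bound).** *There is an absolute constant $C_0\ge2$ such that the following holds. For every $\eta\in(0,1/2)$, every sufficiently large $k\ge k_0(\eta)$ and every integer $q\ge1$, there are a finite class $\mathcal W$ and a family $\mathcal P$ of distributions with labels in $\{0,1\}$ satisfying:*

*(a) $\mathfrak R_m(\mathcal W)\le C_0\ln(2m)\sqrt{q/m}$ for every $m$.*

*(b) Under each $P\in\mathcal P$, some $w\in\mathcal W$ has mean absolute error at most $0.01$.*

*(c) For all $\epsilon,\delta$, every $(\epsilon,\delta)$-private learner using $n\le q\Lambda$ examples has expected absolute error at least $0.49$ under some $P\in\mathcal P$.*

The constant predictor $1/2$ has error $0.5$, so in this range a private learner gains almost nothing. The same separation holds for squared error, where the two bounds become $0.02$ and $0.24$.

The proof is in Appendices C–E. Feldman and Xiao (2014) showed that learning a chain of nested tests can force a predictor to reveal many bits about the target, even when the class is statistically simple. We place a chain of nearly $k$ tests inside a Gaussian location problem, from which a private algorithm can extract only about $(\epsilon n)^2$ bits.

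The main difficulty is to make every test a bounded linear function of $z$ that tolerates the noise, while keeping the complexity of the whole class independent of $k$. Local testing and decoding of Reed–Muller codes make this possible.

### 4.3 Minimax Rates and Learnability

For $D\ge1$, consider all classes with $\mathfrak R_m(\mathcal W)\le C_0\ln(2m)\sqrt{D/m}$ for every $m$. Let $\mathcal E$ be the supremum, over these classes, of the minimax excess absolute risk of $(\epsilon,\delta)$-private learning from $n$ examples. Both corollaries below are proved in Appendix F.

**Corollary 4.5 (Minimax rates).** *Let $k\ge k_0(\eta)$. Put $\theta=1/2$ if $0<\delta\le\epsilon/\sqrt k$, and $\theta=1$ if $\delta=0$. Then*

$$
\frac13\min\Big\{1,\sqrt{\frac{Dk^{\theta-\eta}}{\epsilon n}}\Big\}\ \le\ \mathcal E\ \le\ \widetilde O\Big(\sqrt{\frac{Dk^{\theta}}{\epsilon n}}\Big),
$$

*where $\widetilde O$ hides powers of $\log n$ and, when $\delta>0$, of $\log(1/\delta)$.*

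**Corollary 4.6 (Infinite dimension).** *There is a class of towers with values in the unit ball of $\ell_2$, with $\mathfrak R_m=O(\ln(2m)/\sqrt m)$, that has the following property. For all large $n$, every $(1,n^{-2})$-private learner with $n$ examples has excess absolute risk at least $0.48$ under some distribution.*

**Comparison.** Take the class of Theorem 4.4 with $q=1$, and fix the accuracy and $\epsilon$. Each of three relaxations makes its sample complexity independent of $k$:

- Without privacy, this follows from part (a).
- If $z$ is made public, it follows from Theorem 4.2 with private dimension one.
- If $x$ is fixed, it follows from dimension-free private linear regression.

When $x$ varies and $z$ is private, $k^{1/2-\eta}$ examples are needed for every $\delta\le1/\sqrt k$.

## 5 Conclusion

For predictors that are linear in $k$ private features, privacy shrinks the sample by a factor of about $\sqrt k/\epsilon$, or $k/\epsilon$ under pure DP. One algorithm achieves this for every class of public towers, and no algorithm improves the exponents in general.

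The bounds match only up to $k^{o(1)}$ and logarithms. The lower bound is for a constructed class, and particular classes can be easier. We do not claim that Anchor-DP runs in polynomial time, and its guarantee does not cover prediction heads that are nonlinear in $z$.

## A Privacy Analysis

*Proof of Theorem 4.1.* The private part of an anchor example is never read. The private part of any other example is read in one stage only, and later stages depend on that stage only through its output. It therefore suffices to treat one stage with $w_{j-1}$ fixed. Write $\lambda=\lambda_j$.

Suppose $\delta>0$. The pairs $(F_S(w),Aw)$ form a compact subset of a finite-dimensional space, so $\Gamma_S$ has a finitely supported minimizer. Let $\mu,\mu'$ be minimizers for adjacent blocks $S,S'$, and put $\Delta=\|A(\mathbb E_\mu w-\mathbb E_{\mu'}w)\|$.

The function $\Gamma_S$ is a linear function of $\mu$ plus $\lambda$ times the squared norm of an affine function of $\mu$. First-order optimality gives

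$$
\Gamma_S(\mu')\ge\Gamma_S(\mu)+\lambda\Delta^2,\qquad \Gamma_{S'}(\mu)\ge\Gamma_{S'}(\mu')+\lambda\Delta^2 .
$$

Clipping ensures $|\Gamma_S-\Gamma_{S'}|\le2/(\lambda m)$ everywhere. Adding the two inequalities yields $\Delta\le\sqrt2/(\lambda\sqrt m)$.

Hence $A\bar w_j$ has sensitivity at most $\sqrt2/(b\lambda\sqrt m)$. The ratio of the noise standard deviation to this bound is $b/\sqrt{2\kappa}\ge\sqrt{2\ln(2/\delta)}/\epsilon$. So $A\bar w_j+\zeta_j$ is $(\epsilon,\delta)$-private, and $w_j$ is a post-processing of it.

Suppose $\delta=0$. The net depends only on public features, and each score has sensitivity at most $2/(\lambda mb)$. The stage is the $\epsilon$-private exponential mechanism. ∎

## B Utility Analysis

*Proof of Theorem 4.2.* The sample size is $m(1+Jb)$, as claimed. Let $\mathcal L_0$ be the empirical loss on the complete examples of $S_0$. It appears only in the analysis.

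**Two complexity bounds.** Let $g=(g_1,\dots,g_m)$ be standard Gaussian in $\mathbb R^{mk}$. Insert independent signs, condition on $g$, and divide by $\max_i\|g_i\|$. Since $\mathbb E\max_i\|g_i\|\le\sqrt\kappa$, we obtain

$$
\mathbb E\sup_{w\in\overline{\mathcal W}}\langle g,Aw\rangle\le\alpha\sqrt{m\kappa}.\tag{1}
$$

For a block $S$ of stage $j$, let $U(S)$ be the supremum, over $w,w'\in\overline{\mathcal W}$, of the difference between the averages of $\operatorname{clip}_j(\ell_s(w)-\ell_s(w'))$ on $S$ and on $S_0$. This class of functions is closed under negation, so $|F_S-F_{S_0}|\le U(S)$. Symmetrization and contraction give $\mathbb E\,U(S)\le4\alpha$. By convexity, the same bound holds when $S$ is a union of blocks.

**The effect of clipping.** We have $|\ell_s(w)-\ell_s(w')|\le\|w(x)-w'(x)\|$ and $|u-\operatorname{clip}_j(u)|\le\lambda_ju^2$. Therefore

$$
0\le F_{S_0}(w)-\big(\mathcal L_0(w)-\mathcal L_0(w_{j-1})\big)\le2\lambda_j\|A(w-w_{j-1})\|^2.\tag{2}
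$$

**One stage.** Fix a comparator $\bar w_0\in\mathcal W$. When $\delta=0$ and $j\ge1$, let $\bar w_j$ be the point attaining the score of $w_j$. Put $e_j=\mathbb E\|A(\bar w_j-w_j)\|^2$, so that $e_0\le4=4\alpha/\lambda_0$. We claim that for $j\ge1$,

$$
e_j\le\alpha/\lambda_j,\qquad \mathbb E\mathcal L_0(\bar w_j)\le\mathbb E\mathcal L_0(\bar w_{j-1})+3\lambda_je_{j-1}+C\alpha.\tag{3}
$$

Suppose $\delta>0$. The point $Aw_j$ is a projection onto a convex set containing $A\bar w_j$, so

$$
\|A(w_j-\bar w_j)\|^2\le\langle\zeta_j,A(w_j-\bar w_j)\rangle .
$$

The noise is independent of $A$ and $\bar w_j$, so (1) gives the first claim.

For the second, compare the minimizer $\mu$ for a block $S$ with the point mass at $\bar w_{j-1}$. Convexity of $\mathcal L_0$ and (2) give

$$
\begin{aligned}
\mathcal L_0(\mathbb E_\mu w)&\le\mathcal L_0(w_{j-1})+\Gamma_S(\mu)+U(S)\\
&\le\mathcal L_0(\bar w_{j-1})+3\lambda_j\|A(\bar w_{j-1}-w_{j-1})\|^2+2U(S).
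\end{aligned}
$$

Average over the blocks, use convexity again, and take expectations.

Suppose $\delta=0$. The first claim holds by construction. Sudakov's inequality and (1) give $\ln|\mathcal N_j|\le C\alpha\lambda_jm\kappa$. The expected score thus exceeds the least score by at most $4\ln|\mathcal N_j|/(\epsilon\lambda_jmb)\le C\alpha$. The balls around the net cover $\overline{\mathcal W}$, so the least score is at most $F_S(\bar w_{j-1})$. Inequality (2) and the bound on $U(S)$ now give the second claim.

**Summing the stages.** Since $\lambda_je_{j-1}\le8\alpha$, (3) gives $\mathbb E\mathcal L_0(\bar w_J)\le\mathcal L(\bar w_0)+CJ\alpha$. Since $\lambda_J\ge1/\alpha$,

$$
\mathbb E[\mathcal L_0(w_J)-\mathcal L_0(\bar w_J)]\le\sqrt{e_J}\le\alpha .
$$

Finally, $\mathbb E\sup_{w}(\mathcal L(w)-\mathcal L_0(w))\le2\alpha$. Adding these bounds proves the theorem. ∎

## C Kernels from Reed–Muller Codes

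Fix an integer $\nu\ge2$ and a prime $p$ that is sufficiently large in terms of $\nu$. Set

$$
N=p^\nu,\quad r=\nu+7,\quad h=\Big\lfloor\frac p{4r\nu}\Big\rfloor,\quad d=\nu h,\quad T=h^\nu,\quad \rho=p^{-6}.
$$

Note that $T\ge c_\nu N$ for a constant $c_\nu>0$.

Let $\mathbb T$ be the $N$-dimensional torus of functions $u:\mathbb F_p^\nu\to\mathbb R/\mathbb Z$. Write $|u|$ for the average, over $\omega\in\mathbb F_p^\nu$, of the distance from $u(\omega)$ to $0$. Distances in $\mathbb T$ refer to $|\cdot|$. We identify $\mathbb F_p$ with $\frac1p\mathbb Z/\mathbb Z$.

**A chain of subgroups.** Let $H_0\subset\mathbb T$ consist of the polynomials of total degree at most $d$. By the Schwartz–Zippel lemma,

$$
|c|\ge1/(2p)\quad\text{for every nonzero }c\in H_0.\tag{4}
$$

Order $\mathbb F_p^\nu=\{0,\dots,p-1\}^\nu$ lexicographically, and list $\{0,\dots,h-1\}^\nu$ as $a_1<\dots<a_T$. Let $Y_t=\{\omega:\omega\le a_t\}$, and let $H_t$ consist of the elements of $H_0$ that vanish on $Y_t$. Then $H_0\supset H_1\supset\dots\supset H_T$.

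Each inclusion has index at least $p$. Indeed, the polynomial $\prod_{j\le\nu}\prod_{0\le i<a_{t,j}}(\omega_j-i)$ has degree at most $d$, and it vanishes at every $\omega<a_t$ but not at $a_t$.

The set $Y_t$ is a union of at most $d$ affine flats. These are the point $a_t$ and, for each $j$ and each $i<a_{t,j}$, the flat that agrees with $a_t$ before coordinate $j$ and has $\omega_j=i$.

We use the following low-degree test.

**Theorem C.1 (Rubinfeld and Sudan, 1996).** *Let $p>2d+2$ be prime and let $f:\mathbb F_p^\nu\to\mathbb F_p$. Suppose that $\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}f(\omega+j\omega')$ is nonzero for a fraction $\beta<1/(2(d+2)^2)$ of the pairs $(\omega,\omega')$. Then $f$ differs from some polynomial of total degree at most $d$ on at most a $2\beta$ fraction of points.*

**Lemma C.2.** *There are positive definite functions $K_1,\dots,K_T:\mathbb T\to(0,1]$ with $K_t(0)=1$ such that:*

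1. *$K_t$ is invariant under $H_t$ and is $p^{24}$-Lipschitz.*
2. *$K_t(u)\le N^{-3}$ whenever $\operatorname{dist}(u,H_t)\ge\rho$.*
3. *$|K_t(u)-K_1(u)|\le N^{-3}$ whenever $|u|\le2\rho$.*

The link between local testability and embeddings of quotients appears in Gopalan et al. (2014). For part 3 we hide $t$ using random curves, as in private information retrieval (Chor et al., 1998).

*Proof.* A *test* is a random homomorphism $\chi(u)=\sum_jn_ju(\omega^{(j)})$ with at most $p$ terms. Its coefficients are fixed integers with $|n_j|\le p$, and each point $\omega^{(j)}$ is uniformly distributed.

The *defect* of a test is $E(u)=\mathbb E[1-\cos2\pi\chi(u)]$, which is $2\pi p^2$-Lipschitz. We will use the inequality $1-\cos2\pi s\ge8\operatorname{dist}(s,\mathbb Z)^2$. Consider three tests.

- *The grid test*, with defect $E_{\rm grid}$, is $\chi(u)=p\,u(\omega)$.
- *The degree test*, with defect $E_{\rm deg}$, is the sum in Theorem C.1, with its coefficients reduced modulo $p$.
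- *The level-$t$ test* has defect $E_t$. Choose one of the flats of $Y_t$ uniformly, and a uniform point $\omega$ on it. Choose a curve $\gamma(s)=\omega+\sum_{i=1}^rs^ib_i$ with independent uniform $b_i\in\mathbb F_p^\nu$. Put $\chi(u)=\sum_{j=1}^{rd+1}n_ju(\gamma(j))$, where the $n_j$ are the Lagrange coefficients modulo $p$ that recover the value at $0$ of a polynomial of degree at most $rd$.

In the level-$t$ test, $\chi(c)=c(\omega)$ for every $c\in H_0$. The points $\gamma(1),\dots,\gamma(rd+1)$ are uniform and $r$-wise independent, and the coefficients do not depend on $t$.

Define

$$
K_t=\exp\big(-p^{21}(E_{\rm grid}+E_{\rm deg}+E_t)\big).
$$

Each function $\mathbb E\cos2\pi\chi$ is positive definite. Sums, positive multiples and exponentials preserve this property, so $K_t$ is positive definite.

*Part 1.* All three tests vanish on $H_t$. The Lipschitz constant is at most $6\pi p^{23}\le p^{24}$.

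*Part 2.* Since $e^{-p}\le N^{-3}$, it suffices to show that $u$ is at distance less than $\rho$ from $H_t$ whenever all three of its defects are at most $p^{-20}$.

Round each coordinate of $u$ to the nearest multiple of $1/p$, obtaining $\tilde u$. Then $8p^2|u-\tilde u|^2\le E_{\rm grid}(u)$, so $|u-\tilde u|\le p^{-11}$. Hence $E_{\rm deg}(\tilde u)\le8p^{-9}$.

A nonzero value of the degree test on $\tilde u$ contributes at least $8/p^2$ to the defect, so such values have probability at most $p^{-7}$. Theorem C.1 gives $c\in H_0$ with $|u-c|\le p^{-7}+p^{-11}<\rho$. It follows that

$$
E_t(c)\le p^{-20}+2\pi p^{-4}<4p^{-3}.
$$

If $c\notin H_t$, then $c$ is nonzero on at least half of one of the flats of $Y_t$. This would give $E_t(c)\ge\frac1{2d}\cdot\frac8{p^2}\ge4p^{-3}$. Thus $c\in H_t$.

*Part 3.* For the level-$t$ test, put $\Delta_j=\exp(2\pi\mathrm i\,n_ju(\gamma(j)))-1$. Expand the product below, grouping the subsets of size at least $r$ by their $r$ smallest elements:

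$$
e^{2\pi\mathrm i\chi(u)}=\prod_j(1+\Delta_j)=\sum_{|Q|<r}\prod_{j\in Q}\Delta_j+\sum_{|Q|=r}\prod_{j\in Q}\Delta_j\prod_{j>\max Q}(1+\Delta_j).
$$

By $r$-wise independence, the expectation of the first sum does not depend on $t$. Since $|1+\Delta_j|=1$, the second sum has expected modulus at most

$$
\Big(\sum_j\mathbb E|\Delta_j|\Big)^r\le(2\pi p^2|u|)^r .
$$

For $|u|\le2\rho$ we obtain $|E_t(u)-E_1(u)|\le2(4\pi p^{-4})^r\le p^{-3r}$. Therefore $|K_t(u)-K_1(u)|\le p^{21-3r}=N^{-3}$. ∎

## D The Hard Class and Its Complexity

Let $V\subset\mathbb T$ be the finite subgroup of functions whose values are multiples of $p^{-25}$. Then $H_0\subset V$ and $\ln|V|=25N\ln p$.

Choose unit vectors $\Psi_t(v)\in\mathbb R^{|V|}$, for $v\in V$, with $\langle\Psi_t(v),\Psi_t(v')\rangle=K_t(v-v')$. Since $K_t=1$ on $H_t$, the map $\Psi_t$ is invariant under $H_t$. We first bound the complexity of these features and then reduce their dimension.

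**Lemma D.1.** *For all $t_1,\dots,t_m\in[T]$, all vectors $z_1,\dots,z_m$, and independent standard Gaussians $g_i$,*

$$
\mathbb E\max_{v\in V}\sum_ig_i\langle\Psi_{t_i}(v),z_i\rangle\le L_m\Big(\sum_i\|z_i\|^2\Big)^{1/2},\qquad L_m=C\sqrt{\ln(2m)} .
$$

*Proof.* By homogeneity, write $z_i=\beta_i\theta_i$ with $\|\theta_i\|=1$ and $\sum_i\beta_i^2=1$. Put

$$
f_i(v)=\langle\Psi_{t_i}(v),\theta_i\rangle,\qquad \gamma=\max\{1/m,\sqrt{2N^{-3}}\},\qquad B=\{e\in V:|e|\le\rho\}.
$$

We show that the vectors $(f_i(v))_i$ are approximated by polynomially many linear classes.

*Step 1: each $f_i$ is large in few places.* Suppose $|f_i|>\gamma$ at $s$ points whose pairwise distances modulo $H_{t_i}$ are at least $\rho$. Sum their feature vectors with the signs of $f_i$. Lemma C.2(2) gives $s^2\gamma^2\le s+s^2N^{-3}$. Hence $s\le2/\gamma^2\le2m^2$.

Choose a maximal such family for each $i$, and let $U$ be their union. Then $|U|\le2m^3$. Every $v$ with $\max_i|f_i(v)|>\gamma$ can be written as $u+c+e$ with $u\in U$, $c\in H_0$ and $e\in B$.

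*Step 2: all levels are locally linear in the same features.* For each $i$ and each $v_0\in V$, there is a vector $\tilde\theta$ with $\|\tilde\theta\|\le1$ such that

$$
|f_i(v_0+e)-\langle\Psi_1(e),\tilde\theta\rangle|\le\gamma\quad\text{for all }e\in B.\tag{5}
$$

Indeed, by the minimax theorem, the best uniform error is at most

$$
\max_{\|a\|_1\le1}\Big(\Big\|\sum_{e\in B}a_e\Psi_{t_i}(v_0+e)\Big\|-\Big\|\sum_{e\in B}a_e\Psi_1(e)\Big\|\Big).
$$

By Lemma C.2(3), the squares of these two norms differ by at most $N^{-3}$. The norms therefore differ by at most $N^{-3/2}\le\gamma$.

*Step 3: few linear classes are needed.* Fix $u\in U$. The function $e\mapsto f_i(u+c+e)$ on $B$ depends only on the coset $c+H_{t_i}\subset H_0$. Call this coset *active for $i$* if the function somewhere exceeds $\gamma$ in absolute value.

By (4), witnesses for distinct active cosets are at distance at least $1/(2p)-2\rho\ge\rho$ modulo $H_{t_i}$. By Step 1, each $i$ has at most $2m^2$ active cosets.

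Assign to each coset that is active for $i$ a vector satisfying (5), and assign $0$ to the other cosets. This associates a tuple $(\tilde\theta_1,\dots,\tilde\theta_m)$ with each $c\in H_0$.

Cosets of the nested groups $H_t$ are nested or disjoint. The tuple is therefore determined by the smallest active coset containing $c$, if there is one. At most $2m^3+1$ tuples occur for each $u$.

Including the zero tuple, we have at most $7m^6$ tuples in total. For every $v\in V$, one of these tuples and some $e\in B$ satisfy

$$
f_i(v)=\langle\Psi_1(e),\tilde\theta_i\rangle+r_i(v),\qquad |r_i(v)|\le\gamma\quad\text{for all }i.
$$

*Step 4: conclusion.* For a fixed tuple, $\|\sum_ig_i\beta_i\tilde\theta_i\|$ has mean at most $1$ and is 1-Lipschitz in $g$. By Gaussian concentration, its maximum over the tuples has mean at most $1+\sqrt{2\ln(7m^6)}$. The remainders contribute

$$
\mathbb E\max_v\sum_ig_i\beta_ir_i(v)\le\gamma\min\{\sqrt m,\sqrt{2\ln|V|}\}\le1 .\qquad∎
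$$

A random projection preserves inner products, but it also creates new linear functionals of the features. The next lemma shows that these add little complexity.

**Lemma D.2.** *For every $k\ge pN$ there are $H_t$-invariant maps $\Phi_t:V\to B^k$ such that*

$$
|\langle\Phi_t(v),\Phi_t(v')\rangle-K_t(v-v')|\le0.003\quad\text{for all }t,v,v',
$$

*and the class of towers $\{t\mapsto\Phi_t(v):v\in V\}$ satisfies $\mathfrak R_m\le C_0\ln(2m)/\sqrt m$ for all $m$.*

*Proof.* Let $\Pi_1,\dots,\Pi_T$ be independent $k\times|V|$ matrices with independent $\mathcal N(0,1/k)$ entries. For large $p$, the dimension $k$ exceeds any fixed multiple of $\ln(2T|V|)$.

By the Johnson–Lindenstrauss lemma, with probability greater than $1/2$ every $\Pi_t$ preserves all inner products among the $\Psi_t(v)$ to within $0.001$. The maps $\Phi_t=\Pi_t\Psi_t/1.001$ then take values in $B^k$ and have the first property.

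*A decomposition of the projections.* Fix $s\le k$ and $v_1,\dots,v_s\in V$, and let $Z_t=\operatorname{span}\{\Psi_t(v_j):j\le s\}$. Each restriction $\Pi_t|_{Z_t}$ has operator norm greater than $3$ with probability at most $e^{-k/2}$. Thus all $T$ norms are at most $3$ with probability at least $1/2$.

Apply Gaussian concentration to the Frobenius distance from this event. Except with probability $e^{-ks/2}$, we can write

$$
\Pi_t|_{Z_t}=P_t+R_t,\qquad\|P_t\|_{\rm op}\le3,\qquad\sum_t\|R_t\|_F^2\le s.\tag{6}
$$

Since $\sum_{s\ge1}|V|^se^{-ks/2}<1/2$, we may fix matrices that preserve the inner products and satisfy (6) for all $s\le k$ and all tuples $(v_1,\dots,v_s)$.

*Orthonormal features.* Suppose first that the vectors $z_i\in\mathbb R^k$, $i\le m$, that share a value of $t_i$ are orthonormal. We claim that

$$
W:=\mathbb E\max_v\sum_ig_i\langle\Pi_{t_i}\Psi_{t_i}(v),z_i\rangle\le4\sqrt{m(L_m^2+1)}.\tag{7}
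$$

Let $v^*$ be the maximizer. Put $\beta(v)=\mathbb E[g\mid v^*=v]$ and $u_i=\mathbb E[g_i\Psi_{t_i}(v^*)]$. Lemma D.1, applied to the vectors $u_i$, gives $\sum_i\|u_i\|^2\le L_m^2$.

Jensen's inequality gives $e^{\|\beta(v)\|^2}\le e^{\|\beta(v)\|^2/2}/\Pr[v^*=v]$, and also $\mathbb E\|\beta(v^*)\|^2\le m$. Hence

$$
\mathbb E\|\beta(v^*)\|^2\le\min\{m,2\ln|V|\}\le s:=\min\{m,k\}.
$$

Following Maurey's sampling method, draw independent copies $v_1,\dots,v_s$ of $v^*$ and set

$$
\hat u_i=\frac1s\sum_{j=1}^s\beta_i(v_j)\Psi_{t_i}(v_j)\in Z_{t_i}.
$$

Then $\mathbb E\hat u_i=u_i$ and $\mathbb E\sum_i\|\hat u_i\|^2\le L_m^2+1$. By (6) and orthonormality,

$$
\Big(\sum_i\|(P_{t_i}+R_{t_i})^\top z_i\|^2\Big)^{1/2}\le3\sqrt m+\sqrt s\le4\sqrt m .
$$

Since $W=\mathbb E\sum_i\langle\Pi_{t_i}\hat u_i,z_i\rangle$, the Cauchy–Schwarz inequality proves (7).

*Arbitrary features.* Now let $z_1,\dots,z_m\in B^k$. The Gaussian vector $(\sum_{i:t_i=t}g_iz_i)_{t\le T}$ has a block-diagonal covariance whose rank and trace are at most $m$.

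Diagonalize each block. The vector has the law of $\sum_j\mu_jg_j\theta_j$, where the $\theta_j$ are orthonormal, each $\theta_j$ lies in one block, $\mu_1\ge\mu_2\ge\cdots$, and $\sum_j\mu_j^2\le m$. There are at most $m$ nonzero terms.

Rewrite the sum as $\sum_j(\mu_j-\mu_{j+1})\sum_{i\le j}g_i\theta_i$ and apply (7) to each inner sum. The expected maximum is at most

$$
4\sqrt{L_m^2+1}\sum_j\mu_j(\sqrt j-\sqrt{j-1})\le4\sqrt{(L_m^2+1)\,m\,(1+\ln m)} .
$$

A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, which finishes the proof. ∎

## E Proof of the Lower Bound

The following lemma combines the score form of the fingerprinting argument (Bun et al., 2014; Cai et al., 2020) with isoperimetry. It says that a private algorithm cannot confine a Gaussian location parameter to any very small set.

**Lemma E.1.** *Let $v$ be uniform on $\mathbb T$, and let $u_i=v+\sigma\xi_i$ for $i\le n$, with independent standard Gaussians $\xi_i\in\mathbb R^N$. Let $O$ be the output, from a finite set, of an algorithm that is $(\epsilon,\delta)$-DP with respect to replacing one $u_i$. Suppose each possible output $o$ is assigned a set $B_o\subset\mathbb T$ of measure at most $e^{-I}$, where $I\ge1$. Then*

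$$
\Pr[v\in B_O]\le2e^{-I}+\frac{Cn(\epsilon+\delta\sqrt N)}{\sigma\sqrt I}.
$$

*If $\delta=0$, then also $\Pr[v\in B_O]\le e^{-I/2}+2\epsilon n/I$.*

*Proof.* Put $\pi_o(v)=\Pr[O=o\mid v]$ and $\bar\pi_o=\int_{\mathbb T}\pi_o$. Each $\pi_o$ is smooth, and $\sum_o\bar\pi_o=1$.

*Privacy bounds the gradients.* Fix $v$, and let $\phi(o)$ be a unit vector in the direction of $\nabla\pi_o(v)$. Differentiating the Gaussian density gives

$$
\sum_o\|\nabla\pi_o(v)\|=\frac1\sigma\sum_i\mathbb E\langle\phi(O),\xi_i\rangle .
$$

Let $O'$ be the output when $\xi_i$ is replaced by an independent copy. Put $X=\langle\phi(O),\xi_i\rangle$ and $X'=\langle\phi(O'),\xi_i\rangle$. Then $X'$ is standard Gaussian, and $|X|,|X'|\le\|\xi_i\|$.

Condition on both datasets and apply the privacy inequality to the positive and negative parts. This gives

$$
\mathbb EX_+\le e^\epsilon\,\mathbb EX'_++\delta\sqrt N,\qquad
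\mathbb EX_-\ge e^{-\epsilon}\,\mathbb EX'_--\delta\sqrt N .
$$

Hence $\mathbb EX\le(e^\epsilon-e^{-\epsilon})/\sqrt{2\pi}+2\delta\sqrt N\le\epsilon+2\delta\sqrt N$, and

$$
\sum_o\|\nabla\pi_o(v)\|\le n(\epsilon+2\delta\sqrt N)/\sigma.\tag{8}
$$

*Small sets force large gradients.* The Gaussian isoperimetric inequality and the coarea formula give, for bounded smooth $f\ge0$ and the standard Gaussian measure $\mu$,

$$
\int\|\nabla f\|\,d\mu\ge\int_0^\infty\mathcal G(\mu\{f>s\})\,ds .
$$

Here $\mathcal G$ is the Gaussian isoperimetric profile. On $(0,1/2]$ it is increasing and satisfies $\mathcal G(a)\ge C^{-1}a\sqrt{\ln(1/a)}$.

The same inequality holds for the uniform measure on $\mathbb T$. Indeed, that measure is the image of the Gaussian measure under the coordinatewise normal distribution function, which is 1-Lipschitz. From now on $\mu$ denotes the uniform measure.

For $s>2\bar\pi_o$ we have $\mu\{\pi_o>s\}\le1/2$. Therefore

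$$
\int_{B_o}\pi_o\le\int_0^\infty\min\big\{\mu\{\pi_o>s\},e^{-I}\big\}\,ds\le2e^{-I}\bar\pi_o+\frac C{\sqrt I}\int_{\mathbb T}\|\nabla\pi_o\| .
$$

Sum over $o$ and use (8) to obtain the first claim.

If $\delta=0$, group privacy gives $\pi_o\le e^{\epsilon n}\bar\pi_o$, so $\Pr[v\in B_O]\le e^{\epsilon n-I}$. The second claim follows by considering the cases $\epsilon n\le I/2$ and $\epsilon n>I/2$. ∎

*Proof of Theorem 4.4.* Take $\nu=\lceil27/\eta\rceil$, and let $p$ be the largest prime with $p^{\nu+1}\le k$. By Bertrand's postulate, $pN\le k\le2^{\nu+1}pN$. Also $k^\eta\ge p^{27}$. Let $\Phi_t$ be given by Lemma D.2.

**The class.** Let $\mathcal X=[q]\times[T]$. The class $\mathcal W$ consists of the towers $(j,t)\mapsto\Phi_t(v_j)$ with $v_1,\dots,v_q\in V$. We call $j$ the *copy* of an example.

If $m_j$ of $m$ points lie in copy $j$, Lemma D.2 bounds their unnormalized Rademacher average by

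$$
\sum_jC_0\ln(2m)\sqrt{m_j}\le C_0\ln(2m)\sqrt{qm}.
$$

This proves (a).

**The distributions.** Put $\sigma=p^{-25}$. For $u\in\mathbb T$, let $[u]\in V$ be obtained by rounding each coordinate down. Then $[u+c]=[u]+c$ for $c\in H_0$.

Given $v_1,\dots,v_q\in\mathbb T$, generate an example as follows.

1. Draw $x=(j,t)\in\mathcal X$ and $y\in\{0,1\}$ uniformly and independently.
2. Put $c=0$ if $y=1$. Draw $c$ uniformly from $H_{t-1}$ if $y=0$.
3. Draw a standard Gaussian $\xi\in\mathbb R^N$. Put $u=v_j+\sigma\xi$ and $z=\Phi_t([u]+c)$.

These distributions form $\mathcal P$.

Consider the tower with parameters $[v_1],\dots,[v_q]$. Its prediction is within $0.003$ of $K_t([u]-[v_j]+c)$. Since $\mathbb E\big|[u]-[v_j]\big|\le3\sigma$, Lemma C.2(1) shows that this value is within $3/p$ of $K_t(c)$ in expectation.

If $y=1$, then $K_t(c)=1$. If $y=0$, then $c\notin H_t$ with probability at least $1-1/p$, and in that case (4) and Lemma C.2(2) give $K_t(c)\le N^{-3}$. The mean absolute error is at most $0.003+4/p+N^{-3}\le0.01$. This proves (b).

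**A predictor is good for few parameters.** Clip the learner's predictions to $[0,1]$ and round them to multiples of $0.001$. This raises the error by at most $0.001$.

Fix a copy $j$. Only finitely many feature values occur in it, so the restriction $o$ of the predictor to these values ranges over a finite set. Let $G_t(u)$ be its prediction at $((j,t),\Phi_t([u]))$, and put

$$
M(u)=\frac1T\sum_{t=1}^T\Big(G_t(u)-\mathbb E_{c\in H_{t-1}}G_t(u+c)\Big).
$$

The error on copy $j$ equals $\frac12-\frac12\mathbb E_\xi M(v_j+\sigma\xi)$.

Let $\mathcal F_t$ be the $\sigma$-algebra of $H_t$-invariant subsets of $\mathbb T$. These $\sigma$-algebras increase with $t$, and $G_t$ is $\mathcal F_t$-measurable. For uniform $u$, the $t$-th summand of $M$ is $G_t-\mathbb E[G_t\mid\mathcal F_{t-1}]$, a martingale difference in $[-1,1]$.

Hoeffding's lemma therefore gives $\mathbb Ee^{sM(u)}\le e^{s^2/(2T)}$ for all $s$. By Jensen's inequality, the same bound holds for $\mathbb E_\xi M(v+\sigma\xi)$ with uniform $v$. It follows that the set $B_o$ of parameters $v_j$ on which $o$ has error at most $0.495$ has measure at most $e^{-I}$, where $I=T/20000$.

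**Applying privacy.** Draw $v_1,\dots,v_q$ independently and uniformly. Condition on all public features, labels and shifts $c$ in the sample, and on the parameters and noise of all copies other than $j$. These variables are independent of $v_j$ and of the noise in copy $j$.

The restricted predictor $O$ is now an $(\epsilon,\delta)$-DP function of the $n_j$ vectors $u$ in copy $j$, because changing one of them changes only one private feature. We apply Lemma E.1 and average, using $\mathbb En_j=n/q\le\Lambda$ and $T\ge c_\nu N$.

With $C_\nu$ depending only on $\nu$, we obtain for $\delta>0$

$$
\Pr[v_j\in B_O]\le2e^{-I}+C_\nu\,p^{26}\,\Lambda\,\big(\epsilon/\sqrt k+\delta\big)\le2e^{-I}+2C_\nu/p .
$$

For $\delta=0$, the second bound of Lemma E.1 gives

$$
\Pr[v_j\in B_O]\le e^{-I/2}+C_\nu\,p\,k^{-\eta}.
$$

Both bounds are below $0.005$ once $k\ge k_0(\eta)$.

The expected error of the original learner on each copy is thus at least $0.495\cdot0.995-0.001>0.49$. Averaging over the copies and then fixing the parameters proves (c). ∎

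## F Proofs of the Corollaries

*Proof of Corollary 4.5.* In both cases $\Lambda=k^{\theta-\eta}/\epsilon$. Apply Theorem 4.4 with $q=\lceil n/\Lambda\rceil$, and multiply all towers and labels by $\beta=\min\{1,\sqrt{D/q}\}$. By (a), the scaled class satisfies the required complexity bound.

Rescaling turns a learner for the scaled problem into one for the original problem. By (b) and (c), the minimax excess risk is at least $0.48\beta$. Either $q=1$, in which case $\beta=1$, or $q\le2n/\Lambda$. In both cases $0.48\beta\ge\frac13\min\{1,\sqrt{D\Lambda/n}\}$.

For the upper bound, apply Theorem 4.2 with $\alpha=C_0\ln(2m)\sqrt{D/m}$. For $m\le n$ we have $\log(1/\alpha)=O(\log n)$. We can therefore take $m$ equal to $\epsilon n/k^\theta$ divided by logarithmic factors. If this gives $m<1$ or $\alpha>1/2$, the claimed bound follows by predicting $0$. ∎

*Proof of Corollary 4.6.* Take the classes of Theorem 4.4 with $\eta=1/10$, $q=1$ and every $k\ge k_0$. Place them on disjoint sets of public values, extend each tower by zero, and embed each $\mathbb R^k$ in $\ell_2$. Let $\mathcal W$ be their union.

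On any $m$ points, at most $m$ of these classes are nonzero. The unnormalized Rademacher supremum of each has mean at most $C_0\ln(2m)\sqrt m$, and it changes by at most $2$ when one sign is flipped. The bounded differences inequality gives

$$
\mathfrak R_m(\mathcal W)\le\frac{C_0\ln(2m)+\sqrt{2\ln(m+1)}}{\sqrt m}.
$$

Given $n$, take $k=n^3$, $\epsilon=1$ and $\delta=n^{-2}$. Then $\Lambda=n^{6/5}\ge n$. For large $n$, parts (b) and (c) of Theorem 4.4 give excess risk at least $0.48$. ∎
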